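\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{times,natbib,amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\be}{\mathsf{Be}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\etr}{etr}

\begin{document}

\title{Duration of predictive matching in a high-dimensional Bayesian test of normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bayes factor of Tokdar and Martin for testing $p$-variate normality against a Dirichlet process mixture equals one on samples of size $p+1$. We ask how many further observations it needs to move away from one, and give the answer as $p\to\infty$. With the default base measure and precision $\alpha\ge1$, a single further observation makes the test consistent. With $\alpha<1$, the Bayes factor stays near one until the sample size is of order $\alpha^{-3(p+1)/2}p^{-5}$. More generally, if $m/2$ is the first shape parameter of the matrix beta base measure, the number of further observations needed is $m^4/p^{9/2}$, $m/p$ or $m^3/p^5$, up to logarithmic factors, with transitions at $m=p^{7/6}$ and $m=p^2$. The lower bounds hold for every affine invariant test. The main tool is an exact duality that describes the affine dependencies among the observations by complex Gaussian measures.
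\end{abstract}

\section{Introduction}
\label{S:intro}

A default Bayesian test of a parametric model should express no preference when the data are only just enough to fit that model. This requirement, called \emph{predictive matching}, was used by \citet{berger2001} to calibrate nonparametric alternatives. \citet{tokdar2021} achieved it for the $p$-variate normal model. Their alternative is a Dirichlet process mixture that breaks a normal distribution into narrower normal clusters, and their Bayes factor is exactly one when the sample size is $n=p+1$.

The identity says nothing about $n=p+2$. Tokdar and Martin suggest, in discussing a four-dimensional dataset, that its influence lingers and delays the detection of non-normality in higher dimensions. This leads to the question studied here. \emph{For how many observations beyond $p+1$ does the Bayes factor remain neutral?} One might expect at least a multiple of $p$, since before that the covariance matrix of the null model cannot be estimated consistently.

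We determine this number as $p\to\infty$, with matching upper and lower bounds. For the default prior with precision $\alpha\ge1$, neutrality ends at once: at $n=p+2$ the Bayes factor tends to infinity under the null and to zero under the alternative. For $\alpha<1$ it lasts exponentially long. The passage between these extremes consists of three power laws, which reflect three different features of the mixture.

Existing theory for Bayes factors against mixture alternatives keeps the dimension fixed; see \citet{mcvinish2009}, \citet{hairault2022} and, for recent bounds on the marginal likelihood, \citet{ascolani2026}. The closest high-dimensional work that we know concerns two normal clusters with a common unknown covariance matrix. \citet{davis2021} show that these can be recovered when $n$ exceeds $p$ by a logarithmic factor. \citet{zadik2022} need only about $p$ observations when the clusters are essentially flat in one direction. Both results use the separation of the cluster means. Our result at $n=p+2$ requires no flatness and comes from the unequal sizes and covariances of the clusters. Our lower bounds also resolve the excess $n-p-1$ at all scales between $1$ and $p$.

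Several ideas are borrowed. The description of a Gaussian sample by its affine dependencies, or Gale dual, is used by \citet{frick2025}; see also \citet{kabluchko2026}. The conversion of a planted direction into a direction of reduced variance in the orthogonal complement appears in \citet{bandeira2020}. One of our tests, and the overlap calculation that matches it, follow the treatment of sparse principal components by \citet{berthet2013}.

Section~\ref{S:main} states the main result. Section~\ref{S:dual} develops the dual description of the alternative, and Section~\ref{S:detect} gives the tests and lower bounds from which the result follows. Longer proofs are in the Appendix.

\section{Predictive matching in high dimensions}
\label{S:main}

\subsection{Formalization of the question}

Let $X_1,\ldots,X_n\in\RR^p$ be independent draws from $F$. Under the null, $F=\nm(\mu,\sigma\sigma^\top)$. Under the alternative of \citet{tokdar2021},
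\begin{equation}
\label{eq:alt}
F=\sum_{h\ge1}q_h\,\nm(\mu+\sigma U_h,\ \sigma V_h\sigma^\top).
\end{equation}
Here $q_h=\beta_h\prod_{j<h}(1-\beta_j)$ with independent $\beta_h\sim\be(1,\alpha)$. The pairs $(U_h,V_h)$ are independent of each other and of the weights, with $V_h\sim\be_p(\omega_1,\omega_2)$ and $U_h\mid V_h\sim\nm(0,I-V_h)$. The matrix beta law $\be_p(\omega_1,\omega_2)$ has density proportional to $(\det v)^{\omega_1-(p+1)/2}\det(I-v)^{\omega_2-(p+1)/2}$ on $0<v<I$. Under both hypotheses $(\mu,\Sigma=\sigma\sigma^\top)$ has the same improper prior, with density proportional to $(\det\Sigma)^{-(p+1)/2}$. Let $B$ be the Bayes factor in favor of the null.

Write $m=2\omega_1$, $\ell=2\omega_2$ and
\[
n=p+1+k,\qquad k\ge1.
\]
The default specification of Tokdar and Martin is
\begin{equation}
\label{eq:link}
m=p+1+2\alpha^{-(p+1)/2},\qquad \ell=p+1+2\alpha^{(p+1)/2}.
\end{equation}
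All limits are taken as $p\to\infty$, and $k,\alpha,m,\ell$ may depend on $p$. We assume throughout that $\alpha$ stays in a compact subset of $(0,\infty)$ and that
\begin{equation}
\label{eq:assume}
p+1\le\min(m,\ell)=O(p),\qquad \log m=O(p).
\end{equation}
The default \eqref{eq:link} satisfies \eqref{eq:assume}.

Probabilities under the alternative refer to drawing $F$ from \eqref{eq:alt} and then sampling from $F$. Since $B$ is affine invariant, we may take $(\mu,\sigma)=(0,I)$ in generating the data. Call the test \emph{neutral} if $B\to1$ in probability under both hypotheses. Call it \emph{decisive} if, in probability, $B\to\infty$ under the null and $B\to0$ under the alternative.

\subsection{The Bayes factor as a likelihood ratio}

Let $\HH=\{a\in\RR^n:\sum_ia_i=0\}$. The affine dependencies among the observations form the subspace
\[
\G=\Bigl\{a\in\HH:\sum_{i=1}^n a_iX_i=0\Bigr\},
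\]
which almost surely has dimension $k$ and determines the sample up to an affine map. Let $P_0$ and $P_1$ be its laws under the two hypotheses, and let $\TV_n=\sup_\A|P_0(\A)-P_1(\A)|$. By rotation invariance, $P_0$ is uniform on the $k$-dimensional subspaces of $\HH$. The following is an instance of a standard fact about Haar priors \citep{berger1998}.

\begin{lemma}
\label{lem:lr}
We have $B^{-1}=(dP_1/dP_0)(\G)$. The test is neutral if $\TV_n\to0$ and decisive if $\TV_n\to1$. For a given prior, $\TV_n$ is nondecreasing in $n$.
\end{lemma}

\begin{proof}
By the proof of Lemma~6 in \citet{tokdar2021}, either marginal likelihood equals a common constant times
\[
\E\int\prod_{i=1}^n f(b+\nu x_i)\,|\det\nu|^{k}\,db\,d\nu ,
\]
where $b\in\RR^p$, $\nu\in\RR^{p\times p}$, and $f$ is the density of $F$ at $(\mu,\sigma)=(0,I)$. By invariance we may take $x_1,\ldots,x_{p+1}$ to be the coordinate vectors and the origin. The display is then the density of the affine coordinates of the last $k$ observations with respect to the first $p+1$. These coordinates are in one-to-one correspondence with $\G$. This proves the first claim and the monotonicity. Finally, $\E_0|B^{-1}-1|=2\TV_n$, and for $t\ge1$ both $P_0(B\le t)$ and $P_1(B\ge1/t)$ are at most $t(1-\TV_n)$.
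\end{proof}

When $\TV_n\to0$, no affine invariant test has asymptotic power greater than its size.

\subsection{Length of the neutral period}

Define
\[
k^\star=
\begin{cases}
m^4/p^{9/2}, & m\le p^{7/6},\\
m/p, & p^{7/6}\le m\le p^2,\\
m^3/p^5, & m\ge p^2.
\end{cases}
\]

\begin{theorem}
\label{thm:main}
If $k\le k^\star/(\log p)^7$, then $\TV_n\to0$ and the test is neutral. If $k\ge k^\star(\log p)^7$, then $\TV_n\to1$ and the test is decisive. When $m\le p^{7/6-\delta}$ for a fixed $\delta>0$, or when $m/p^2\to\infty$, these two conditions can be weakened to $k/k^\star\to0$ and $k/k^\star\to\infty$, respectively.
\end{theorem}

In particular, at $n=p+2$ the test is decisive if $m/p^{9/8}\to0$ and neutral if $m/p^{9/8}\to\infty$.

\subsection{The precision parameter and the choice of $\omega_1,\omega_2$}

Substituting \eqref{eq:link} in Theorem~\ref{thm:main} gives the following.

\begin{corollary}
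\label{cor:default}
Let $\alpha$ be fixed and let the shape parameters be given by \eqref{eq:link}. If $\alpha\ge1$, the test is decisive for every sequence $n\ge p+2$. If $\alpha<1$, it is neutral or decisive according as $n\,p^5\alpha^{3(p+1)/2}$ tends to $0$ or to $\infty$.
\end{corollary}

Under \eqref{eq:link}, all three power laws occur within a distance of order $(\log p)/p$ from $\alpha=1$. Indeed, $\alpha=p^{-2\gamma/(p+1)}$ with $\gamma\ge1$ gives $m\asymp p^\gamma$. Up to logarithmic factors, the number of further observations needed is then as follows.
\begin{center}
\begin{tabular}{lcccc}
Range of $\gamma$ & $[1,9/8]$ & $[9/8,7/6]$ & $[7/6,2]$ & $[2,\infty)$\\
\hline
Observations beyond $p+1$\rule{0pt}{12pt} & $1$ & $p^{4\gamma-9/2}$ & $p^{\gamma-1}$ & $p^{3\gamma-5}$
\end{tabular}
\end{center}

The abrupt change at $\alpha=1$ is caused by the exponent in \eqref{eq:link} and can be avoided. The choice $m=(p+1)(1+1/\alpha)$, $\ell=(p+1)(1+\alpha)$ gives $\omega_1/(\omega_1+\omega_2)=1/(1+\alpha)$, which has the limits at $\alpha=0$ and $\alpha=\infty$ that Tokdar and Martin require. By Theorem~\ref{thm:main}, the resulting test is decisive against its own alternative at $n=p+2$, for every fixed $\alpha$.

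\section{A dual description of the alternative}
\label{S:dual}

From now on put
\[
\eps=p/m,\qquad \lambda=p^2/m,\qquad L=\log p.
\]
When $\eps$ is small, $I-V_h$ has norm of order $\eps$ and $|U_h|^2$ is of order $\lambda$. Let $z$ be the partition of the sample into its $K$ latent clusters, with sizes $s_1,\ldots,s_K$, and let $P_z$ be the law of $\G$ given $z$. Let $e_h\in\RR^n$ be the indicator of cluster $h$ divided by $\sqrt{s_h}$. The \emph{contrasts} of a cluster are the vectors in $\HH$ that are supported on it.

\subsection{Transposition of a cluster}

Within a cluster, a random covariance among the coordinates can be exchanged for one among the observations. The underlying symmetry is familiar from hypergeometric functions of a matrix argument \citep{herz1955}. Write $\etr=\exp\tr$.

\begin{lemma}
\label{lem:transpose}
Let $V$ be a random positive definite $p\times p$ matrix whose law is invariant under orthogonal conjugation, and let $\tilde V$ be a principal $s\times s$ block. For every real $p\times s$ matrix $T$ and real symmetric $s\times s$ matrix $\Lambda$,
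\[
\E\etr(-\tfrac12VT\Lambda^2T^\top)=\E\etr(-\tfrac12T\Lambda\tilde V\Lambda T^\top).
\]
If $V$ is bounded, the identity also holds for complex symmetric $\Lambda$.
\end{lemma}

\begin{proof}
Write $T=OS^{1/2}$, where $S=T^\top T$ and $O^\top O=I_s$. Then $O^\top VO$ has the law of $\tilde V$, which is itself orthogonally invariant. The matrices $S^{1/2}\Lambda^2S^{1/2}$ and $\Lambda S\Lambda$ are orthogonally similar, and the identity follows. For bounded $V$ both sides are entire in $\Lambda$.
\end{proof}

The $p\times s$ data matrix of a cluster has characteristic function
\[
T\mapsto\exp(-\tfrac12|T\one|^2)\;\E\etr\{-\tfrac12VT(I-\one\one^\top)T^\top\}.
\]
Suppose $s\le p$. Take $\Lambda$ to be the identity on the contrasts and multiplication by $i\sqrt{s-1}$ on $\one$, so that $\Lambda^2=I-\one\one^\top$. By Lemma~\ref{lem:transpose}, the characteristic function equals $\E\etr(-\frac12TDT^\top)$ with $D=\one\one^\top+\Lambda\tilde V\Lambda$. In an orthonormal basis ending with $\one/\sqrt s$,
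\begin{equation}
\label{eq:D}
\tilde V=\begin{pmatrix}A&w\\ w^\top&v\end{pmatrix},\qquad
D=\begin{pmatrix}A&i\sqrt{s-1}\,w\\ i\sqrt{s-1}\,w^\top&d\end{pmatrix},\qquad d=1+(s-1)(1-v).
\end{equation}
Principal blocks of a matrix beta variable are matrix beta with the same shapes \citep[Chap.~5]{gupta2000}, so $\tilde V\sim\be_s(m/2,\ell/2)$. The $p$ coordinates thus behave like independent Gaussian vectors with a common complex covariance $D$.

Draw $(A_h,d_h)$ as in \eqref{eq:D}, independently for each cluster. Let $D^\circ$ be the real $n\times n$ matrix that acts as $A_h$ on the contrasts of cluster $h$ and as $d_h$ on $e_h$. Let $Q_z$ be the law of the span of $k$ vectors that, given $D^\circ$, are independent with density on $\HH$ proportional to $\exp(-g^\top D^\circ g/2)$. The next theorem bounds the cost of discarding the imaginary part of $D$. The bound is useful because only $k$ vectors are involved, in place of $p$.

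\begin{theorem}
\label{thm:dual}
If $k\le p/4$ and all $s_h\le p$, then for every event $\A$,
\[
|P_z(\A)-Q_z(\A)|^2\le(e^{4k\eps}-1)\,Q_z(\A).
\]
\end{theorem}

\subsection{Reduction to a fixed covariance}

The means of $A_h^{-1}$ and $d_h$ are $\tau(s_h)I$ and $\bar d_h$, where
\[
\tau(s)=1+\frac{\ell}{m-s},\qquad \bar d_h=1+\frac{(s_h-1)\ell}{m+\ell}.
\]
Define $R_z$ in the same way as $Q_z$, with $\tau(s_h)^{-1}I$ and $\bar d_h$ in place of $A_h$ and $d_h$. Thus $R_z$ is the law of the span of $k$ independent $\nm(0,\Gamma_z)$ vectors in $\HH$, for a nonrandom $\Gamma_z$.

For fixed $\eta>0$, call $z$ \emph{regular} if $K\le L^2$ and two of its clusters have sizes $s,s'$ with $s'\ge\eta n$ and $s-s'\ge\eta n$. We have $\E K\le1+\alpha(1+\log n)$, and $q_1$, $q_2$ and $|q_1-q_2|$ are bounded away from zero in probability. Hence, when $k=o(p)$, the limiting probability of regularity can be made arbitrarily close to one by taking $\eta$ small. In that range it suffices to prove limit statements uniformly over regular $z$. Constants $c,C$ may depend on $\eta$ and on the bounds in our standing assumptions.

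A regular partition has all $s_h\le(1-\eta)n$. When $k=o(p)$, assumption \eqref{eq:assume} gives
\begin{equation}
\label{eq:slope}
(\log\tau)'(s)=\frac{\ell}{(m-s)(m+\ell-s)}\asymp\frac{\eps^2}{p},\qquad 0\le s\le(1-\eta)n.
\end{equation}

\begin{theorem}
\label{thm:reduce}
Let $z$ be regular and $k\le p/L^5$. If $k\eps\to0$, the total variation distance between $P_z$ and $R_z$ tends to zero. If $k\eps=O(1)$, then $R_z(\A)\to0$ implies $P_z(\A)\to0$ for any sequence of events $\A$.
\end{theorem}

\section{Detection of the clusters}
\label{S:detect}

\subsection{Three invariant tests}

Two departures from the null are visible in $R_z$. First, the coordinates in cluster $h$ have variance about $\tau(s_h)$, which increases with the cluster size. Even a single affine dependency therefore resembles a sample of size $n$ from a scale mixture of normals. This explains the result at $n=p+2$. The effect is detected by the kurtosis of \citet{mardia1970}.

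Second, an affine dependency nearly sums to zero over any cluster of size much larger than $1/\eps$. The Dirichlet process has clusters on all scales, and it is cheapest to search for the smallest ones with this property. When $m$ exceeds $p^2$, a third test takes over, which looks for a skewed one-dimensional projection. The three tests give the three parts of the next theorem.

\begin{theorem}
\label{thm:upper}
Each of the following conditions implies $\TV_n\to1$:
\begin{enumerate}
\item[(a)] $\eps\ge p^{-1/6}$, $k\le2/\eps$ and $k\eps^4\sqrt p\to\infty$;
\item[(b)] $\eps\to0$ and $k=\lceil L^4/\eps\rceil=o(p)$;
\item[(c)] $\eps\to0$ and $n\min(1,\lambda^3)/p\to\infty$.
\end{enumerate}
\end{theorem}

\subsection{Matching lower bounds}

\begin{theorem}
\label{thm:lower}
Each of the following conditions implies $\TV_n\to0$:
\begin{enumerate}
\item[(a)] $k\eps^4\sqrt p\to0$ and $k\le L^{-6}\min(1/\eps,p)$;
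\item[(b)] $n\lambda^3/p\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $k^\star=\min(\eps^{-4}p^{-1/2},\eps^{-1})$ if $\lambda\ge1$, and $k^\star=p/\lambda^3$ if $\lambda\le1$. By passing to subsequences we may treat the cases below separately.

Let $k\le k^\star/L^7$. Theorem~\ref{thm:lower}(a) applies if $\lambda\ge1$, and also if $\lambda<1$ and $k\le p/L^6$. In the remaining case $\lambda^3<1/L$ and $k\lambda^3/p\le L^{-7}$, so Theorem~\ref{thm:lower}(b) applies.

Let $k\ge L^7k^\star$. By monotonicity we are free to decrease $k$. If $\eps^3\ge Lp^{-1/2}$, then $k^\star=\eps^{-4}p^{-1/2}\le1/(L\eps)$, and Theorem~\ref{thm:upper}(a) applies to $\min(k,\lceil1/\eps\rceil)$. If $\eps^3<Lp^{-1/2}$ and $\eps\ge L^5/p$, then $k^\star\ge1/(L\eps)$, and part (b) applies to $\lceil L^4/\eps\rceil$. If $\eps<L^5/p$, then $k^\star\ge L^{-5}p\max(1,\lambda^{-3})$, and part (c) applies.

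If $m\le p^{7/6-\delta}$, then $k^\star\le p^{-3\delta}/\eps$. The sharper statement follows from Theorem~\ref{thm:lower}(a) and from Theorem~\ref{thm:upper}(a) applied to $\min(k,\lceil1/\eps\rceil)$. If $m/p^2\to\infty$, then $p=o(k^\star)$, and it follows from Theorems~\ref{thm:lower}(b) and~\ref{thm:upper}(c).
\end{proof}

\section{Concluding remarks}

Every prior considered here is exactly matched to the null at $n=p+1$, yet the number of further observations needed ranges from one to an exponential function of $p$. Predictive matching by itself therefore imposes no delay beyond the minimal sample. The delay is set by the concentration of the base measure. Under \eqref{eq:link} with $\alpha<1$ and $p$ large, a Bayes factor near one is to be expected even when the alternative is true.

Some questions remain. We have not determined the logarithmic factor in the middle range, and the exponent $7$ is not optimized. The results concern the exact Bayes factor and say nothing about Monte Carlo approximations to it. The kurtosis test is easy to compute, but the other two tests search over subsets or directions, and we do not know whether their thresholds can be reached in polynomial time.

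\appendix
\section{Proofs}

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_r$ for the Schatten $r$-norm. Besides the usual chi-square tail bounds, we use the fact that the singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ \citep{davidson2001}.

\subsection{The base measure}

\begin{lemma}
\label{lem:beta}
Let $\tilde V\sim\be_s(m/2,\ell/2)$, $s\le p$, be partitioned as in \eqref{eq:D}, and put $y=v-w^\top A^{-1}w$. Then $y\sim\be((m-s+1)/2,\ell/2)$, and for $k\le p/4$,
\[
\E\{(1-y)/(1-v)\}^k\le e^{2ks/m}.
\]
\end{lemma}

\begin{proof}
We have $\det\tilde V=y\det A$ and
\[
\det(I-\tilde V)=\det(I-A)\bigl[1-y-w^\top\{A^{-1}+(I-A)^{-1}\}w\bigr].
\]
After the substitution $w=\sqrt{1-y}\,w'$, with Jacobian $(1-y)^{(s-1)/2}$, the density factorizes. This shows that $y$ has the stated law and is independent of $(A,w')$. In particular $y$ is independent of $(1-v)/(1-y)=1-w'^\top A^{-1}w'$. Since $1-v\sim\be(\ell/2,m/2)$ and $2k<\ell$,
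\[
\E\Bigl(\frac{1-y}{1-v}\Bigr)^k=\frac{\E(1-v)^{-k}}{\E(1-y)^{-k}}
=\prod_{j=1}^k\frac{m+\ell-2j}{m+\ell-s+1-2j}\le\Bigl(1+\frac{2s}{m}\Bigr)^k.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:small}
Suppose $\eps\to0$, and let $(U,V)$ be drawn from the base measure. With probability at least $1-Ce^{-cp}$, we have $\|I-V\|\le C\eps$, $|U|^2\le C\lambda$, and all diagonal entries of $I-V$ are at least $\eps/2$. Moreover, $|U|^2\ge\lambda/4$ with probability tending to one.
\end{lemma}

\begin{proof}
By \eqref{eq:assume}, $\ell\asymp p$. The eigenvalues of $I-V$ have the law of those of $S_2(S_1+S_2)^{-1}$, where $S_1,S_2$ are independent standard Wishart matrices with $m$ and $\ell$ degrees of freedom. They are therefore at most $\|S_2\|\,\|S_1^{-1}\|$. By additivity of Wishart laws, $S_2$ is dominated by a Wishart matrix with $\lceil\ell\rceil+p$ degrees of freedom, and $S_1$ dominates one with $\lfloor m/2\rfloor$. The singular value bound gives $\|I-V\|\le C\eps$.

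Each diagonal entry of $I-V$ is $\be(\ell/2,m/2)$, with mean at least $(1-o(1))\eps$, and $|U|^2\le\|I-V\|\chi^2_p$. Chi-square tail bounds give the next two claims. For $V$ satisfying these bounds, $|U|^2$ has conditional mean at least $\lambda/2$ and conditional variance at most $C\lambda^2/p$. Chebyshev's inequality gives the last claim.
\end{proof}

\subsection{The dual description}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Let $D=D^\circ+iD'$ be any complex symmetric form with positive definite real part on a Euclidean space. Let $\gamma_D$ be the complex measure with Fourier transform $\exp(-t^\top Dt/2)$. Its density is $\det(2\pi D)^{-1/2}\exp(-x^\top D^{-1}x/2)$. If $\theta_j$ are the eigenvalues of $D'$ relative to $D^\circ$, put
\[
r(D)=|\det D|/\det D^\circ=\prod_j(1+\theta_j^2)^{1/2}.
\]
Simultaneous diagonalization shows that $\gamma_D$ has total variation norm $r(D)^{1/2}$. It also shows that the density of $\gamma_{D^{-1}}$ with respect to $\gamma_{(D^\circ)^{-1}}$ has constant modulus $r(D)^{1/2}$. Restricting the form to a subspace cannot increase $r$, because compression does not increase singular values.

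Now let $D$ be the direct sum of the independent matrices \eqref{eq:D} for the $K$ clusters. In the notation of Lemma~\ref{lem:beta},
\begin{equation}
\label{eq:r}
r(D)=\prod_h\frac{1+(s_h-1)(1-y_h)}{1+(s_h-1)(1-v_h)}\le\prod_h\min\Bigl(s_h,\frac{1-y_h}{1-v_h}\Bigr).
\end{equation}
In particular $r(D)$ is bounded, which justifies the uses of Fubini's theorem below. Let $D_\HH$ be the restriction of $D$ to $\HH$. By the characteristic function computed in Section~\ref{S:dual}, the projections onto $\HH$ of the $p$ rows of the data matrix have joint law $\E\gamma_{D_\HH}^{\otimes p}$, given $z$. The space $\G$ is the orthogonal complement of their span in $\HH$.

For every complex symmetric form $M$ on $\HH$ with positive definite real part,
\begin{equation}
\label{eq:gale}
\gamma_M^{\otimes p}\{\operatorname{span}^\perp\in\A\}=\gamma_{M^{-1}}^{\otimes k}\{\operatorname{span}\in\A\}.
\end{equation}
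For real $M$ this follows from $(M^{1/2}\mathcal S)^\perp=M^{-1/2}\mathcal S^\perp$, with $\mathcal S$ a uniform $p$-dimensional subspace. Both sides are holomorphic in $M$ on the convex set $\{\operatorname{Re}M>0\}$, so \eqref{eq:gale} holds on all of it.

Consequently $P_z(\A)=\E[W1\{\operatorname{span}\in\A\}]$. Here the $k$ vectors are drawn as in the definition of $Q_z$, and $W$ is a complex weight with $\E W=1$ and $|W|^2=r(D_\HH)^k$. By \eqref{eq:r} and Lemma~\ref{lem:beta},
\[
\E|W-1|^2=\E|W|^2-1\le e^{2kn/m}-1\le e^{4k\eps}-1.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
By Theorem~\ref{thm:dual}, it suffices to prove both claims for $Q_z$. The space $\HH$ is the orthogonal sum of the contrast spaces and $\MM=\HH\cap\operatorname{span}(e_1,\ldots,e_K)$. Given $D^\circ$, the components of the $k$ vectors in these spaces are independent.

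First replace each $d_h$ by $\bar d_h$. Let $\zeta=\max_h|d_h/\bar d_h-1|$. The squared coefficient of variation of $\be(\ell/2,m/2)$ is at most $2/\ell$, so $\E\zeta^2\le2K/p$. The relative eigenvalues of the two precision forms on $\MM$ lie in $[1-\zeta,1+\zeta]$. By Pinsker's inequality, the replacement costs at most $C\sqrt{kK}\,\E\zeta\le CK\sqrt{k/p}\to0$ in total variation.

Next consider the contrast components of one cluster, and put $r=s_h-1\ge1$. They form an $r\times k$ matrix whose columns are independent $\nm(0,A^{-1})$ given $A\sim\be_r(m/2,\ell/2)$. Let $j=\min(r,k)$, and let $W$ be the last principal $j\times j$ block of $A^{-1}$. In law, the matrix consists of $\max(r,k)$ vectors that are independent $\nm(0,W)$ given $W$. This is the definition if $r\le k$, and follows from Lemma~\ref{lem:transpose} with $\Lambda=I$ otherwise.

Let $y_i$ be the ratio of the $i$th to the $(i-1)$th leading minor of $A$. By Lemma~\ref{lem:beta}, $y_i\sim\be((m-i+1)/2,\ell/2)$, so $\E y_i=1/\tau(i-1)$ and $\E y_r^{-1}=\tau(r+1)$. Orthogonal invariance then gives $\E W=\tau(r+1)I$. Also $\det W=\prod_{i=r-j+1}^ry_i^{-1}$. By convexity, the Kullback--Leibler divergence of the law of the matrix from that with independent $\nm(0,\tau(r+1))$ entries is at most
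\begin{align*}
\frac{\max(r,k)}2\bigl\{j\log\tau(r+1)-\E\log\det W\bigr\}
&\le\frac{\max(r,k)}2\sum_{i=r-j+1}^r\log\frac{\tau(r+1)}{\tau(i-1)}\\
&\le Crk^2\eps^2/p,
\end{align*}
where we used Jensen's inequality and \eqref{eq:slope}. Summing over clusters bounds the divergence from $R_z$ by $Ck^2\eps^2$. Pinsker's inequality gives the first claim. The second follows from the inequality $Q(\A)\log\{1/R(\A)\}\le\mathrm{KL}(Q\,\|\,R)+\log2$, valid for any probability laws $Q$ and $R$.
\end{proof}

\subsection{The tests}

Let $J$ be the orthogonal projection of $\RR^n$ onto $\G$, and put $\mathcal K=n^{-1}\sum_i(nJ_{ii}-k)^2$. Since $1-J_{ii}$ is the leverage of $X_i$, the statistic $\mathcal K$ is an increasing affine function of Mardia's kurtosis.

\begin{lemma}
\label{lem:kurt}
Let $\G$ be spanned by $k=O(n^{1/6})$ independent $\nm(0,\Gamma)$ vectors, where $\tr\Gamma=n$ and $\|\Gamma\|\le C$. Put $\varsigma^2=n^{-1}\sum_i(\Gamma_{ii}-1)^2$. Then
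\[
\mathcal K=2k+k(k+2)\varsigma^2\{1+o_P(1)\}+O_P(k/\sqrt n).
\]
\end{lemma}

\begin{proof}
Let $G$ be the $n\times k$ matrix of these vectors, with rows $g_i\sim\nm(0,\Gamma_{ii}I_k)$. The entries of $\Xi=G^\top G/n-I$ have mean zero and variance $O(1/n)$, and its diagonal entries are independent. Hence $\Omega=(I+\Xi)^{-1}-I$ satisfies
\[
\|\Omega\|_2=O_P(k/\sqrt n),\qquad \tr\Omega=-\tr\Xi+O_P(k^2/n)=O_P(\sqrt{k/n}).
\]
We have $nJ_{ii}-k=t_i+g_i^\top\Omega g_i$, where $t_i=|g_i|^2-k$. We bound the three terms in the square. By the Gaussian Poincar\'e inequality, $n^{-1}\sum_i\psi(g_i)$ has variance at most $Cn^{-2}\sum_i\E|\nabla\psi(g_i)|^2$ for any polynomial $\psi$.

The average of $t_i^2$ has mean $2k+k(k+2)\varsigma^2$ and variance at most $C(k^2+k^3\varsigma^2)/n$. Its standard deviation is thus at most $C(k+k^2\varsigma^2)/\sqrt n$.

The average of $(g_i^\top\Omega g_i)^2$ is at most $\|\Omega\|_2^2\,n^{-1}\sum_i|g_i|^4=O_P(k^4/n)=O_P(k/\sqrt n)$.

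The matrix $n^{-1}\sum_it_ig_ig_i^\top$ has mean $\{2+(k+2)\varsigma^2\}I$, and its entries have variance $O(k^2/n)$. Its inner product with $\Omega$ is therefore $O_P\{(1+k\varsigma^2)\sqrt{k/n}+k^3/n\}$, which is absorbed in the stated errors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Let $t=(k\eps^4\sqrt p)^{1/2}\to\infty$, and reject when $\mathcal K>2k+tk/\sqrt n$. Note that $k\le2p^{1/6}$. Under the null, Lemma~\ref{lem:kurt} applies with $\Gamma$ a multiple of the projection onto $\HH$. Then $\varsigma=0$, so the size tends to zero.

Let $z$ be regular, let $\tau_i=\tau(s_h)$ for $i$ in cluster $h$, and let $\bar\tau$ be the average of the $\tau_i$. By \eqref{eq:slope}, the numbers $\tau_i/\bar\tau$ are bounded above and away from zero. By \eqref{eq:slope} and regularity, their empirical standard deviation is at least $c\eps^2$. Since $\bar d_h\ge1$ and $\bar\tau\ge1$, the matrix $\Gamma_z$ differs from $\operatorname{diag}(\tau_i)$ by a matrix of rank at most $K$ and norm at most $C\bar\tau$. Hence $\Gamma=n\Gamma_z/\tr\Gamma_z$ has bounded norm and
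\[
\varsigma\ge c\eps^2-C\sqrt{K/n}\ge c\eps^2/2
\]
for large $p$. Thus $k^2\varsigma^2\ge c't^2k/\sqrt n$ for some $c'>0$. By Lemma~\ref{lem:kurt} the power tends to one under $R_z$, and by Theorem~\ref{thm:reduce} it does so under $P_z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
For a nonempty proper subset $S$ of the sample, let $u_S$ be the unit vector along the projection of its indicator onto $\HH$. Reject when $|Ju_S|^2\le k/(4n)$ for some $S$ with $|S|\le L^2/\eps$. Under the null, $|Ju_S|^2\sim\be(k/2,p/2)$, so each $S$ causes rejection with probability at most $2e^{-ck}$. There are $e^{O(k/L)}$ such sets, so the size tends to zero.

Under the alternative, with probability tending to one there is a cluster of size between $L/\eps$ and $L^2/\eps$. To see this, put $x=L^{3/2}/(\eps n)\to0$, and let $j$ be the first index at which $\prod_{i\le j}(1-\beta_i)<x$. The variables $-\log(1-\beta_i)$ are exponential with rate $\alpha$. By the memoryless property, $q_{j+1}/x$ is the product of independent $\be(\alpha,1)$ and $\be(1,\alpha)$ variables. The number of observations from component $j+1$ is therefore of exact order $L^{3/2}/\eps$ in probability.

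Fix a regular $z$ with such a cluster $S$, with index $h$. Under $Q_z$, let $G$ be the matrix of the $k$ spanning vectors. Outside an event of probability $Ce^{-ck}$,
\[
d_h\ge L/3,\qquad |G^\top e_h|^2\le2k/d_h,\qquad G^\top G\ge(n/2)I.
\]
The first bound follows from Lemma~\ref{lem:small}. For the second, each column of $G$ is $\nm(0,(D^\circ)^{-1})$ conditioned to lie in $\HH$, so its component along $e_h$ has variance at most $1/d_h$. For the third, the inequalities $A_j^{-1}\ge I$ imply that $G^\top G$ dominates the Gram matrix of an $(n-K)\times k$ standard Gaussian matrix.

These bounds give $|Ju_S|^2=|Je_h|^2/(1-s_h/n)\le Ck/(nL)$, so the test rejects for large $p$. By Theorem~\ref{thm:dual}, it accepts under $P_z$ with probability at most $Ce^{-ck}+Ce^{2k\eps-ck/2}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(c)]
Measure the distance between two laws by their largest discrepancy on half-spaces. The distance from the empirical law to the normal family is affine invariant. Half-spaces have Vapnik--Chervonenkis dimension $p+1$, so the expected distance from the empirical law to $F$ is at most $C\sqrt{p/n}$ for every $F$ \citep[Sec.~8.3]{vershynin2018}.

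By the hypotheses we can choose $\rho=o(\min(1,\sqrt\lambda))$ with $\eps=o(\rho^2)$ and $\sqrt{p/n}=o(\rho^3)$. It suffices to show that, under the alternative, the distance from $F$ to the normal family, divided by $\rho^3$, is bounded away from zero in probability.

By Lemma~\ref{lem:small}, with probability tending to one there is a unit vector $\theta$, depending only on $U_1$, with $\theta^\top U_1=\rho$. Put $a_h=\theta^\top U_h$ and $b_h=\theta^\top(I-V_h)\theta$. Then $b_1=O_P(\eps)$. For $h\ge2$ we have $b_h\sim\be(\ell/2,m/2)$ and $a_h\mid b_h\sim\nm(0,b_h)$. Therefore
\[
\sum_{h\ge2}q_ha_h^4+\sum_{h\ge1}q_hb_h^2=O_P(\eps^2)=o_P(\rho^4).
\]
With $\bar a=\sum_hq_ha_h$, it follows that
\[
\kappa:=\sum_hq_h\{(a_h-\bar a)^3-3(a_h-\bar a)b_h\}=q_1(1-q_1)(1-2q_1)\rho^3+o_P(\rho^3).
\]
Let $\Phi$ be the standard normal distribution function. Uniformly in $|x|\le1$, $a\in\RR$ and $b<1$,
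\[
\Phi\Bigl(\frac{x-a}{\sqrt{1-b}}\Bigr)=\Phi(x)-a\Phi'(x)+\frac{a^2-b}{2}\Phi''(x)-\frac{a^3-3ab}{6}\Phi'''(x)+O(a^4+b^2).
\]
This is Taylor's formula near $(a,b)=(0,0)$ and is trivial elsewhere. Let $H$ be the distribution function of $\theta^\top X-\bar a$ under $F$, and let $1-b_0$ be its variance, so that $b_0=O_P(\rho^2)$. Apply the expansion to each $(a_h-\bar a,b_h)$ and to $(0,b_0)$, and subtract. This gives $H(x)=\Phi(x/\sqrt{1-b_0})-\kappa\Phi'''(x)/6+O_P(\rho^4)$, and hence
\[
\Phi^{-1}(H(x))=x/\sqrt{1-b_0}-\kappa(x^2-1)/6+O_P(\rho^4).
\]
The second difference of this function at $-1,0,1$ is $-\kappa/3+O_P(\rho^4)$. It would be zero if $H$ were normal. Since $\Phi^{-1}$ is locally Lipschitz, every normal distribution function differs from $H$ by at least $c|\kappa|-O_P(\rho^4)$ at one of the three points. Finally, $|q_1(1-q_1)(1-2q_1)|$ is bounded away from zero in probability.
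\end{proof}

\subsection{The lower bounds}

Both parts show that a likelihood ratio has second moment tending to one under the null, which forces the total variation distance to zero.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Condition on a regular collection of cluster sizes. Then $z$ is uniform among the partitions with these sizes. By Theorem~\ref{thm:reduce}, we may replace $P_z$ by $R_z$. Define $\tau_i$ and $\bar\tau$ as in the proof of Theorem~\ref{thm:upper}(a), and put $\Delta=I-\Gamma_z/\bar\tau$ on $\HH$. It suffices to compare the mixture over $z$ of $\nm(0,I-\Delta)^{\otimes k}$ with $\nm(0,I)^{\otimes k}$.

Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ acts on the contrasts and $\Delta_2$ on $\MM=\HH\cap\operatorname{span}(e_1,\ldots,e_K)$. Put $b_i=1-\tau_i/\bar\tau$. Then $\sum_ib_i=0$, and $|b_i|\le C\eps^2$ by \eqref{eq:slope}. The matrix $\Delta_1$ differs from $\operatorname{diag}(b_i)$ by a matrix of rank at most $K$ and norm at most $C\eps^2$. Let $u_h$ be the projection of $e_h$ onto $\HH$. Then
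\[
\Delta_2=M(I+M)^{-1},\qquad M=\sum_h(\bar\tau\bar d_h-1)u_hu_h^\top .
\]
Here $\eps\to0$, so $\ell\asymp p$ and $0\le\bar\tau\bar d_h-1\le Cs_h\eps$. Since $\sum_hu_hu_h^\top$ is the projection onto $\MM$, we have for large $p$
\begin{equation}
\label{eq:delta}
0\le\Delta_2\le\sum_hu_hu_h^\top,\qquad \Delta_2\le C\eps\sum_hs_hu_hu_h^\top,\qquad \|\Delta\|\le1-1/n.
\end{equation}

Let primes refer to an independent copy $z'$ of $z$. A Gaussian integral shows that the second moment is $\E\det(I-Y)^{-k/2}$, where $Y=\Delta\Delta'$. The power series of the logarithm and $\|Y\|\le1-1/n$ give
\[
-\log\det(I-Y)\le\tr Y+\|Y\|_2^2+CL\|Y\|_3^3.
\]
Expand $Y$ into four products, and put $T_1=\sum_ib_ib_i'$ and $T_2=\tr(\Delta_2\Delta_2')$. The product $\Delta_1\Delta_1'$ has norm at most $C\eps^4$ and trace $T_1+O(K\eps^4)$. The two mixed products have rank at most $K$ and norm at most $C\eps^2$. The last satisfies $\|\Delta_2\Delta_2'\|_3^3\le\|\Delta_2\Delta_2'\|_2^2\le T_2$. Thus
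\[
-k\log\det(I-Y)\le kT_1+CkLT_2+Ck(n\eps^8+Ln\eps^{12}+LK\eps^2).
\]
The last term tends to zero by hypothesis. By Cauchy--Schwarz, it remains to show that $\E e^{kT_1}$ and $\E e^{CkLT_2}$ are at most $1+o(1)$.

The variable $T_1$ is a mean-zero function of a uniform permutation, and a transposition changes it by at most $C\eps^4$. Revealing the permutation one value at a time gives a martingale with increments bounded by $C\eps^4$ \citep{maurey1979}. Hence $\E e^{kT_1}\le\exp(Ck^2n\eps^8)\to1$.

Let $n_{hj}$ be the size of the intersection of cluster $h$ of $z$ with cluster $j$ of $z'$, and put $\xi_{hj}=(n_{hj}-s_hs_j/n)/\sqrt{s_h}$. Apply the first bound in \eqref{eq:delta} to $\Delta_2$ and the second to $\Delta_2'$. This gives
\[
T_2\le C\eps\sum_{h,j}s_j(u_h^\top u_j')^2=C\eps\sum_{h,j}\xi_{hj}^2 .
\]
Each $n_{hj}$ is hypergeometric, so $\E e^{t\xi_{hj}}\le e^{t^2/8}$ for all real $t$ \citep{hoeffding1963}. Averaging over a Gaussian $t$ gives $\E e^{a\xi_{hj}^2}\le(1-a/2)^{-1/2}$ for $0\le a<2$. By Jensen's inequality over the $K^2$ terms,
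\[
\E e^{CkLT_2}\le(1-C'k\eps LK^2)^{-1/2}\to1,
\]
because $k\eps LK^2\le1/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Here $\lambda\to0$, and $\log n=O(p)$ by \eqref{eq:assume}. Keep only the first $p^2$ components of $F$ and renormalize their weights. This changes the law of the sample by at most $n\{\alpha/(1+\alpha)\}^{p^2}\to0$ in total variation. By Lemma~\ref{lem:small}, we may also condition on the event that $\|I-V_h\|\le C\eps$ and $|U_h|^2\le C\lambda$ for all these components.

Standardize the resulting law to mean zero and identity covariance, using the symmetric square root of its covariance $\Sigma$. This leaves $\G$ unchanged. Since $\|I-V_h\|_1\le C\lambda$ and $\|\Sigma-I\|_1\le C\lambda$, the standardized density has the form
\[
f=\sum_hq_h\,\nm(u_h,I+\Theta_h),\qquad |u_h|^2+\|\Theta_h\|_1\le C\lambda ,
\]
and its law is rotation invariant. Let $\varphi$ be the standard normal density and $f'$ an independent copy of $f$. The second moment of the likelihood ratio of the sample against $\varphi^{\otimes n}$ is $\E(\int ff'/\varphi)^n$.

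Fix $f$ and $f'$. Let $\Theta_h^+$ and $\Theta_h^-$ be the positive and negative parts of $\Theta_h$. Draw $h$ with probability $q_h$, and put
\[
Y=u_h+(\Theta_h^+)^{1/2}Z_1+i(\Theta_h^-)^{1/2}Z_2,
\]
with $Z_1,Z_2$ independent standard normal vectors. A Gaussian integral gives $f(x)/\varphi(x)=\E\exp(Y^\top x-Y^\top Y/2)$. The standardization means that $\E Y=0$ and $\E YY^\top=0$. Define $Y'$ independently from $f'$, and put $W=Y^\top Y'$. Then $\E W=\E W^2=0$, so
\[
\int ff'/\varphi=\E e^W\le1+\E|W|^3e^{|W|}.
\]
All integrals converge absolutely because $\lambda\to0$.

Now condition also on the two labels $h,h'$. Then $\E|W|^2=\tr(S_hS'_{h'})$, where $S_h=u_hu_h^\top+\Theta_h^++\Theta_h^-$ has trace at most $C\lambda$. In particular $\E|W|^2\le C\lambda^2$. Also $\E e^{2|W|}\le\E e^{|Y|^2+|Y'|^2}\le2$ for large $p$. As $W$ is a polynomial of degree at most two in Gaussian variables, $\E|W|^6\le C(\E|W|^2)^3$ \citep[Chap.~5]{janson1997}. By Cauchy--Schwarz, $\E|W|^3e^{|W|}\le C\lambda\tr(S_hS'_{h'})$. Averaging over the labels gives
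\[
0\le\int ff'/\varphi\le1+C\lambda\tr(SS'),\qquad S=\sum_hq_hS_h,\qquad \tr S\le C\lambda .
\]

The matrices $S$ and $S'$ are independent and have orthogonally invariant laws. Given their eigenvalues, $\tr(SS')$ is at most $C\lambda^2$ times a convex combination of variables distributed as $\theta_1^2$, where $\theta$ is uniform on the unit sphere of $\RR^p$. The even moments of $\theta_1$ are at most those of $\nm(0,1/p)$. By Jensen's inequality,
\[
\E\Bigl(\int ff'/\varphi\Bigr)^n\le\E\exp(Cn\lambda^3\theta_1^2)\le(1-2Cn\lambda^3/p)^{-1/2}\to1.\qedhere
\]
\end{proof}

\end{document}
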